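# ON TALAGRAND'S DEVIATION INEQUALITY AND THE LAPLACE TRANSFORMS OF THE INDIVIDUAL SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the Laplace transform of a supremum of sums of independent random variables, centered at its exact mean, by the largest Laplace transform of a single sum and a term involving only weighted Rademacher averages of the sample. The variables need be neither bounded nor identically distributed. For bounded classes, this replaces the expected supremum in the variance factor of the inequalities of Talagrand and Ledoux by the mean square of the type 2 constant of the sample. In Banach spaces of type $p$ the expected norm then enters with the optimal power $2-p$. In type 2, central moments of convex Lipschitz functions are controlled by weak moments, up to a dimension free Gaussian term.

## 1. Introduction. Deviation inequalities for suprema

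The supremum of a Gaussian process obeys, around its mean, the same exponential bound as the member of the process with the largest variance. For sums of independent random variables, the known inequalities also depend on the size of the supremum.

Let $X_1,\dots,X_n$ be independent, with laws $\mu_i$ on some space $\mathcal X$, and let $P$ be the law of $X=(X_1,\dots,X_n)$. Let $\mathcal F$ be a countable class of measurable functions with $\mathbb Ef(X_i)=0$ for all $f$ and $i$. Given real numbers $c_f$, set
$$Z=Z(X)=\sup_{f\in\mathcal F}\Big(c_f+\sum_{i=1}^nf(X_i)\Big),$$
which we assume integrable. Replacing $X_i$ by $(i,X_i)$ allows $f$ to depend on $i$, so the constants $c_f$ cover non-centered classes. Write
$$\sigma^2=\sup_f\sum_i\mathbb Ef^2(X_i),\qquad \Sigma^2=\sup_f\sum_if^2(X_i),\qquad \overline Z=\sup_f\Big|\sum_if(X_i)\Big|.$$
Throughout, $K$ is a numerical constant which may change from line to line.

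When $|f|\le C$, Talagrand (1996) proved that
$$\mathbb P\big(|Z-\mathbb EZ|\ge t\big)\le K\exp\Big(-\frac t{KC}\log\Big(1+\frac{Ct}v\Big)\Big),\qquad t\ge0,\tag{1.1}$$
with $v=\mathbb E\Sigma^2$. Ledoux (1996, Theorem 2.5 and Corollary 2.6) obtained the upper deviations by the entropy method, with $v=\sigma^2+C\,\mathbb E\overline Z$. Work on the constants by Massart (2000), Bousquet (2002) and Klein and Rio (2005) led to the factor $\sigma^2+2C\,\mathbb EZ$ (for $c_f=0$). For unbounded classes, see Boucheron et al. (2003), Marchina (2021), and, for deviations from $(1+\varepsilon)\mathbb EZ$, Adamczak (2008) and Einmahl and Li (2008).

Inequality (1.1) loses information in two ways. The factor $v$ may be much larger than $\sigma^2$, and the tail is Poissonian even when every individual sum has a lighter one. We address both.

Let $\varepsilon_i$ be independent random signs, and let $|a|$ be the Euclidean norm of $a\in\mathbb R^n$. For $x\in\mathcal X^n$ and $\lambda\ge0$, set
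$$R_x(a)=\mathbb E_\varepsilon\sup_f\sum_i\varepsilon_ia_if(x_i),\qquad \Phi_\lambda(x)=\sup_{a\in[0,1]^n}\big(\lambda R_x(a)-|a|^2\big),$$
$$\Lambda(\lambda)=\sup_f\log\mathbb E\,e^{\lambda\sum_i\varepsilon_if(X_i)},\qquad \Theta(\lambda)=\log\mathbb E\,e^{\Phi_\lambda(X)}.$$

THEOREM 1.1. *For every real $\lambda$,*
$$\log\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le\Lambda(K|\lambda|)+\Theta(K|\lambda|).$$

To interpret $\Theta$, introduce the type 2 constant of the sample and its mean square,
$$T(x)=\sup_{|a|\le1}R_x(a),\qquad \tau^2=\mathbb E\,T(X)^2.$$
Then $\Phi_\lambda\le\lambda^2T^2/4$. When $T$ is bounded, the supremum therefore behaves like the worst individual sum plus a Gaussian term.

COROLLARY 1.2. *Assume that $|f|\le C$ for all $f\in\mathcal F$. Then (1.1) holds with $v=\sigma^2+\tau^2$. If the $X_i$ are identically distributed, then moreover, for all $t>0$,*
$$\mathbb P\Big(|Z-\mathbb EZ|>\sigma\sqrt{2t}+K\big(\tau\sqrt t+Ct\big)\Big)\le2e^{-t}.\tag{1.2}$$

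By the Cauchy–Schwarz inequality $\tau^2\le\mathbb E\Sigma^2$, and we will see that $\tau^2\le8C\,\mathbb E\overline Z$. Corollary 1.2 thus contains the statements of Talagrand and of Ledoux.

For a separable Banach space $E$ and $1\le p\le2$, let $T_p$ be the best constant in $(\mathbb E\|\sum\varepsilon_ix_i\|^2)^{1/2}\le T_p(\sum\|x_i\|^p)^{1/p}$.

COROLLARY 1.3. *Let the $X_i$ be centered, with values in $E$ and $\|X_i\|\le C$. Set $S_n=\sum_iX_i$ and $\sigma^2=\sup_{\|\xi\|\le1}\mathbb E\langle\xi,S_n\rangle^2$. Let $Z=F(S_n)$, where $F$ is convex and 1-Lipschitz. Then (1.1) holds with*
$$v=\sigma^2+(CT_p)^p\big(\mathbb E\|S_n\|\big)^{2-p}.\tag{1.3}$$
*If $E$ is of type 2, then for every $q\ge2$,*
$$\|Z-\mathbb EZ\|_q\le K\Big(\sup_{\|\xi\|\le1}\|\langle\xi,S_n\rangle\|_q+CT_2\sqrt q\Big).\tag{1.4}$$

The classical variance factor is the case $p=1$ of (1.3). If the $X_i$ are uniform on $\{\pm e_1,\dots,\pm e_n\}\subset\ell_2^n$, then $\sigma=1$ and $\tau\le1$, whereas $\mathbb E\|S_n\|$ is of order $\sqrt n$ and $\mathbb E\Sigma^2$ of order $\log n/\log\log n$. If instead $X_i$ is a bounded multiple of $e_i$, then (1.4) gives Gaussian concentration of convex Lipschitz functions on the cube. That is the other main theme of Ledoux (1996), and it is not a consequence of (1.1). Apart from the first term of (1.2), we do not compete with the explicit constants of Bousquet and of Klein and Rio.

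The closest earlier results known to us are the following. The estimates of Rudelson (1999), extended by Guédon and Rudelson (2007), give $\mathbb E\Sigma^2\le K(\sigma^2+C^2\log 2n)$ in Hilbert space. The example above shows that the dependence on $n$ cannot be removed along this route. Refined bounds for particular norms are in Houdré et al. (2008) and Lee and Valiant (2022). Comparisons of weak and strong moments for vectors with independent regular coordinates are in Strzelecka et al. (2017) and Latała and Strzelecka (2018).

Section 2 treats a truncated supremum. We condition on a double sample as in Panchenko (2003), and use the coupling of Marton (1996) (see also Samson (2000)), with the coordinates revealed in an adaptive order. Section 3 estimates the cost of this coupling. It uses random thinning in the spirit of Maurey (Pisier (1981)), and sampling from a posterior law as in Mossel et al. (2022). Section 4 removes the truncation. It borrows the resampling table of Moser and Tardos (2010), the idea of a minimal choice from Park and Pham (2024), and leave-one-out prediction as in Haussler et al. (1994). Section 5 proves the corollaries and discusses optimality.

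Two standard tools are used repeatedly. The first is the entropy inequality
$$\mathbb E_Q\,\xi\le H(Q|P)+\log\mathbb E_P\,e^\xi,\tag{1.5}$$
where $H(Q|P)$ is relative entropy, together with the formula $\log\mathbb E_Pe^\xi=\sup_Q(\mathbb E_Q\xi-H(Q|P))$. The second is the contraction principle (Ledoux and Talagrand (1991), proof of Theorem 4.12): for 1-Lipschitz maps $\varphi_i$ and any bounded set of vectors $t$,
$$\mathbb E\sup_t\sum_i\varepsilon_i\varphi_i(t_i)\le\mathbb E\sup_t\sum_i\varepsilon_it_i.$$

By monotone convergence and Fatou's lemma, it is enough to treat finite classes. In Sections 2 to 4 we then adjoin all convex combinations of the pairs $(c_f,f)$. This changes neither $Z$ nor $R$, nor, by Hölder's inequality, $\Lambda$. All optimizers are chosen measurably. In these sections we write $\Lambda,\Phi,\Theta$ for the values at $\lambda=1$, and assume $\Lambda$ and $\Theta$ finite. We fix $Q$ with $H=H(Q|P)<\infty$ and prove that
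$$|\mathbb E_QZ-\mathbb E_PZ|\le K(H+\Lambda+\Theta).\tag{1.6}$$
This gives $\log\mathbb Ee^{\pm(Z-\mathbb EZ)/K}\le\Lambda+\Theta$. Theorem 1.1 follows on multiplying every $(c_f,f)$ by $K|\lambda|$.

## 2. Coupling and truncated suprema

Set
$$\widetilde Z(x)=\max_f\Big(c_f+\sum_i\min\big(f(x_i),10\big)\Big)\le Z(x).$$

PROPOSITION 2.1. *We have $|\mathbb E_Q\widetilde Z-\mathbb E_P\widetilde Z|\le K(H+\Lambda+\Theta)$.*

We begin with the coupling. For a law $\nu$ on a discrete cube, $H(\nu)$ is its entropy relative to the uniform law.

LEMMA 2.2. *Let $\nu,\nu'$ be laws on $\{-1,1\}^n$. There are a coupling $(\omega,\omega')$, a filtration $(\mathcal G_l)_{l\in\mathbb Z}$ and decreasing random sets $U_l\subset\{1,\dots,n\}$, empty for $l>0$, such that $U_l$ and $(\omega_i)_{i\notin U_l}$ are $\mathcal G_l$-measurable and:*

*(i) $\sum_l4^l\,\mathbb E|U_l|\le K(H(\nu)+H(\nu'))$;*

*(ii) $\mathbb E\,H\big(\mathrm{Law}((\omega_i)_{i\in U_l}\mid\mathcal G_l)\big)\le H(\nu)$;*

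*(iii) for all functions $\phi_i\ge0$,*
$$\mathbb E\sum_i\phi_i(\omega)1_{\{\omega_i\ne\omega_i'\}}\le\sum_l2^l\,\mathbb E\sum_{i\in U_l}\phi_i(\omega).$$

*Proof.* We generate the pairs $(\omega_i,\omega_i')$ one at a time. Let $\mathcal A_t$ be generated by the first $t$ steps. At time $t$, let $m_i(t)$ be the conditional mean of $\omega_i$ under $\nu$ given the revealed coordinates of $\omega$. Define $m_i'(t)$ likewise, and put $r_i=|m_i|+|m_i'|$. Choose the unrevealed index with the smallest $r_i(t)$, and draw $(\omega_i,\omega_i')$ from the maximal coupling of the laws with means $m_i(t)$ and $m_i'(t)$.

By backward induction, the law of $\omega$ given $\mathcal A_t$ is $\nu$ conditioned on the revealed coordinates of $\omega$, and similarly for $\omega'$. Hence $m_i$ and $m_i'$ are martingales. Let $\kappa_i$ be the number of steps made before $i$ is revealed, a stopping time. The chain rule and Pinsker's inequality give
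$$H(\nu)=\sum_i\mathbb E\log\big(1+\omega_im_i(\kappa_i)\big)\ge\frac12\sum_i\mathbb E\,m_i(\kappa_i)^2.\tag{2.1}$$
By Doob's inequality, $\sum_i\mathbb E\max_{t\le\kappa_i}r_i(t)^2\le16(H(\nu)+H(\nu'))$.

For $l\le0$, let $t_l\le n$ be the first time at which every unrevealed index has $r_i>2^{l-1}$. For $l>0$, let $t_l=n$. Put $\mathcal G_l=\mathcal A_{t_l}$, and let $U_l$ be the set of indices unrevealed at time $t_l$. If $i\in U_l$, then $\max_{t\le\kappa_i}r_i(t)>2^{l-1}$, which gives (i).

The left side of (ii) is the first sum in (2.1) with the indicators of $\{t_l\le\kappa_i\}$ inserted. Each logarithm has non-negative mean given $\mathcal A_{\kappa_i}$, so (ii) follows.

Finally, given $\mathcal A_{\kappa_i}$ and all of $\omega$, the probability that $\omega_i\ne\omega_i'$ is
$$\Big(1-\frac{1+\omega_im_i'(\kappa_i)}{1+\omega_im_i(\kappa_i)}\Big)_+\le\min\big(1,r_i(\kappa_i)\big).$$
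If this minimum lies in $(2^{l-1},2^l]$, then $t_l\le\kappa_i$ by our choice of index, that is, $i\in U_l$. This proves (iii). □

*Proof of Proposition 2.1.* Let $(Q_1,Q_2)$ be $(Q,P)$ or $(P,Q)$. Take $X,X',\omega$ independent, with laws $Q_1$, $Q_2$ and uniform. On $\mathcal E=\{1,\dots,n\}\times\{-1,1\}$, define the array
$$W_{(i,\omega_i)}=X_i,\qquad W_{(i,-\omega_i)}=X_i'.$$
Let $\nu,\nu'$ be the laws of $\omega$ and $-\omega$ given $W$. If both samples had law $P$, then $\omega$ would be independent of $W$. The chain rule therefore gives $\mathbb EH(\nu)=\mathbb EH(\nu')\le H$.

Apply Lemma 2.2 conditionally on $W$, and include $W$ in every $\mathcal G_l$. The law of $(W,\omega)$, hence of $(X,X')$, is unchanged, and $(W_{(i,\omega_i')})_i$ has law $Q_2$.

Let $f^*$, a function of $X$, attain the maximum in $\widetilde Z(X)$. Set
$$\Gamma=\{(i,\omega_i):i\le n\},\qquad V_l=U_l\times\{-1,1\},\qquad y_e=\min\big(|f^*(W_e)|,1\big),$$
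and $y(A)=\sum_{e\in A}y_e$. Put $\psi(t)=\min(t^2,|t|)$, so that $\psi\le3\log\cosh$. Since $X'$ is independent of $f^*$, (1.5) shows that
$$\mathbb E\sum_i\psi(f^*(X_i'))\le3(H+\Lambda).$$
For real $t,t'$ we have
$$\min(t,10)-\min(t',10)\le10\min(|t|,1)+\min(|t'|,1)+\psi(t').$$
Using $f^*$ in both suprema, (iii) therefore yields
$$\mathbb E_{Q_1}\widetilde Z-\mathbb E_{Q_2}\widetilde Z\le10\sum_l2^l\,\mathbb E\,y(V_l)+3(H+\Lambda).\tag{2.2}$$

Let $B=K(H+\Lambda+\Theta)$ with $K$ large enough. By (i) and (ii),
$$\sum_l4^l\,\mathbb E|V_l|\le B,\qquad \mathbb E\,H\big(\mathrm{Law}((\omega_i)_{i\in U_l}\mid\mathcal G_l)\big)\le B.\tag{2.3}$$
For $a\in[0,2]^{\mathcal E}$, put
$$\mathcal R(a)=\mathbb E_\varepsilon\max_f\sum_e\varepsilon_ea_e\min\big(|f(W_e)|,1\big).$$
This is non-negative and non-decreasing in each $a_e$. By contraction, it is at most $R_X(a|_\Gamma)+R_{X'}(a|_{\Gamma^c})$. For $0<\eta\le1$, the definition of $\Phi$ applied to $\eta a/2$ gives
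$$\mathcal R(a)\le\frac\eta2|a|^2+\frac2\eta\big(\Phi(X)+\Phi(X')\big).$$
Also $\sum_{e\notin\Gamma}a_ey_e\le\frac\eta2|a|^2+\frac1{2\eta}\sum_i\psi(f^*(X_i'))$. By (1.5), for every random $a\in[0,2]^{\mathcal E}$, on any extension of the probability space,
$$\mathbb E\,\mathcal R(a)+\mathbb E\sum_{e\notin\Gamma}a_ey_e\le\eta\,\mathbb E|a|^2+\frac B\eta.\tag{2.4}$$
The result now follows from (2.2) and Proposition 3.1 below. □

## 3. Iteration over the scales

We keep the notation of the last proof.

PROPOSITION 3.1. *We have $\sum_l2^l\,\mathbb E\,y(V_l)\le KB$.*

*Proof.* Fix $l_0\le0$. Sums over $l$ run from $l_0$ to $0$, and the bound will not depend on $l_0$. Put
$$Y_m(e)=\mathbb E\big(y_e1_{\{e\in\Gamma\}}\mid\mathcal G_m\big)\in[0,1].$$
Note that $Y_m$ vanishes outside $\Gamma\cup V_m$. For an integer $s\ge0$, set $b_l=2^{l+s}$ and
$$A_l=\{e\in V_l:Y_{l+2s}(e)>b_l\},$$
$$N_s=\sum_lb_l^2\,\mathbb E|A_l|,\qquad M_s=\sum_lb_l\,\mathbb E\sum_{e\in V_l}\big(Y_{l+2s}(e)-b_l\big)_+.$$
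Only levels with $b_l\le1/2$ contribute, so $M=\sup_s(2/3)^sM_s$ is finite. From $(Y-b)_+\le b1_{\{Y>b\}}+(Y-2b)_+$ and Jensen's inequality, $M_s\le N_s+\frac12M_{s+1}$. We will show that
$$N_s\le K(s+1)^4B+\frac18\Big(\frac32\Big)^sM.\tag{3.1}$$

Granting this, $M\le KB+\frac78M$, so $M\le KB$. Then $\sum_l2^l\mathbb E\,y(V_l\cap\Gamma)\le M_0+B\le KB$. The points outside $\Gamma$ are handled by (2.4) with $a=\sum_l2^l1_{V_l}$, for which $\mathbb E|a|^2\le4B$.

It remains to prove (3.1), and we fix $s$. Denote Shannon entropy by $\mathsf h$. For any random set $D\subset V_l$ and any $u>0$, comparison with the law proportional to $e^{-u|D|}$ gives
$$\mathsf h(D\mid\mathcal G_l)\le u\,\mathbb E|D|+e^{-u}\,\mathbb E|V_l|.\tag{3.2}$$

*Step 1: thinning and resampling.* Let $\rho=1/(48(s+1))$. Form $D_l$ by keeping each point of $A_l$ independently with probability $\rho$. Then draw $A_l'$ from the conditional law of $A_l$ given $\mathcal G_l$ and $D_l$.

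Both operations use an auxiliary variable $\zeta_l$, the $\zeta_l$ being independent of each other and of everything so far. Thus $(D_l,A_l')$ is measurable with respect to $\mathcal G_{l+2s}$ and $\zeta_l$. Given $\mathcal G_l$, it has the same law as $(D_l,A_l)$. Put
$$\delta_{l,e}=1_{\{e\in D_l\}},\qquad a=\sum_lb_l1_{A_l'},\qquad G=\mathbb E\sum_{e\notin\Gamma}a_ey_e,$$
$$\Delta=\sum_lb_l\,\mathbb E\sum_{e\in A_l'}(\delta_{l,e}-\rho)y_e.$$
Then $0\le a\le1$ and $\mathbb E|a|^2\le4N_s$.

Write $O_l=\mathbb E\sum_{e\in V_l}(Y_{l+2s}(e)-b_l)_+$. Conditioning on $\mathcal G_{l+2s}$ and $\zeta_l$ shows that
$$\mathbb E\,y(A_l)\ge O_l+b_l\,\mathbb E|A_l|,$$
$$\mathbb E\,y(A_l'\cap\Gamma)\le O_l+b_l\,\mathbb E|A_l'\cap\Gamma|+b_l\,\mathbb E|V_{l+2s}|.$$
Since $D_l\subset A_l'$, we also have
$$\mathbb E\,y(A_l)=\rho^{-1}\mathbb E\,y(D_l)=\mathbb E\,y(A_l')+\rho^{-1}\mathbb E\sum_{e\in A_l'}(\delta_{l,e}-\rho)y_e.$$
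Combine these, multiply by $b_l$ and sum. By (2.3),
$$N_s\le\sum_lb_l^2\,\mathbb E|A_l'\cap\Gamma|+B+G+\rho^{-1}\Delta.$$

Given $\mathcal G_l$ and $D_l$, the set $A_l'$ is independent of $\omega$. The conditional law of $(\omega_i)_{i\in U_l}$ has mean relative entropy at most $B+\mathsf h(D_l\mid\mathcal G_l)$. For uniform signs and a fixed set $A$,
$$\log\mathbb Ee^{|A\cap\Gamma|/2}\le\tfrac12(\sqrt e-1)|A|\le|A|/3.$$
By (1.5), and (3.2) with $u=2(s+1)$,
$$\mathbb E|A_l'\cap\Gamma|\le\Big(\frac23+\frac1{12}\Big)\mathbb E|A_l|+2B+2\cdot4^{-s}\,\mathbb E|V_l|.$$
Summing over the levels with $b_l\le1/2$, we conclude that
$$\tfrac14N_s\le4B+G+\rho^{-1}\Delta.\tag{3.3}$$

*Step 2: decoupling.* The later sets $A_m'$ carry information about the selectors $\delta_{l,e}$, so $\Delta$ is not directly a Rademacher average. We separate the levels to make this information small.

Let $g\ge s+1$ be an integer, order $\mathcal E$, and set $A_m=A_m'=\emptyset$ for $m>0$. Let $\mathcal H_{l,e}$ be generated by $\mathcal G_l$, the $\zeta_m$ with $m<l$, the set $A_l'$, and the $\delta_{l,e'}$ with $e'<e$. Define, for $k\ge0$ and $k\ge1$ respectively,
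$$p^k_{l,e}=\mathbb E\big(\delta_{l,e}\mid\mathcal H_{l,e},A'_{l+2g},\dots,A'_{l+2gk}\big),\qquad d^k_{l,e}=p^k_{l,e}-p^{k-1}_{l,e}.$$
By Step 1, $p^0_{l,e}=\rho$ for $e\in A_l'$. Let $p_{l,e}$ be the value of $p^k_{l,e}$ for large $k$.

Fix a residue class $L$ of levels modulo $2g$, and let $\mathcal S$ be generated by $W$ and the $A_l'$, $l\in L$. For $l\in L$, the fields $\mathcal H_{l,e}$ increase in lexicographic order, and each selector is measurable with respect to the later fields. Moreover, $p_{l,e}=\mathbb E(\delta_{l,e}\mid\mathcal H_{l,e}\vee\mathcal S)$.

Using fresh randomness, draw $w_{l,e}$ uniformly in $[0,p_{l,e}]$ if $\delta_{l,e}=1$, and in $[p_{l,e},1]$ otherwise. Each $w_{l,e}$ is uniform on $[0,1]$ given $\mathcal S$ and its predecessors. Hence, given $\mathcal S$, the variables $\delta'_{l,e}=1_{\{w_{l,e}\le\rho\}}$ are independent with mean $\rho$.

Given $\mathcal S$, the variables
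$$\chi_e=\sum_{l\in L}b_l1_{A_l'}(e)(\delta'_{l,e}-\rho)$$
are thus independent and centered. They are bounded in absolute value by the $\mathcal S$-measurable numbers $\sum_{l\in L}b_l1_{A_l'}(e)\le a_e$. Taking the maximum over $f$ and using convexity in each $\chi_e$, we get $\mathbb E\sum_e\chi_ey_e\le\mathbb E\,\mathcal R(a)$.

Averaged over the fresh randomness alone, $\delta_{l,e}-\delta'_{l,e}$ is at most $(p_{l,e}-\rho)_+/\rho$. We bound this by $1/\rho$ when $e\notin\Gamma$, and by $\rho^{-1}\sum_k|d^k_{l,e}|$ when $e\in\Gamma$. Now $d^k_{l,e}$ and $A_l'$ are measurable with respect to $\mathcal G_{l+2(s+gk)}$ and the $\zeta_m$. Summing over the $2g$ classes gives
$$\Delta\le2g\,\mathbb E\,\mathcal R(a)+\frac G\rho+\frac1\rho\sum_{k\ge1}\sum_lb_l\,\mathbb E\sum_{e\in A_l'}|d^k_{l,e}|\,Y_{l+2(s+gk)}(e).\tag{3.4}$$

*Step 3: the remainder.* By Pinsker's inequality, $2\mathbb E(d^k_{l,e})^2$ is at most the mutual information of $\delta_{l,e}$ and $A'_{l+2gk}$, given the field defining $p^{k-1}_{l,e}$. Sum over $e$ by the chain rule, and apply (3.2) with $u=6gk$:
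$$2\sum_e\mathbb E(d^k_{l,e})^2\le\mathsf h(A'_{l+2gk}\mid\mathcal G_l)\le6gk\,\mathbb E|A_{l+2gk}|+e^{-6gk}\,\mathbb E|V_l|.$$
Since $s\le gk$, it follows that
$$\sum_lb_l^2\sum_e\mathbb E(d^k_{l,e})^2\le3gk\,16^{-gk}(N_s+B).$$
Now use $|d|\,Y\le2^{gk}b_l|d|+(Y-2^{gk}b_l)_+$ and the Cauchy–Schwarz inequality. The $k$-th term of the last sum in (3.4) is at most
$$\sqrt{3gk}\,2^{-gk}(N_s+B)+2^{-gk}M_{s+gk},$$
and $2^{-gk}M_{s+gk}\le(3/4)^{gk}(3/2)^sM$.

Take $g=g_0(s+1)$, where the numerical integer $g_0$ is so large that $\rho^{-2}\sum_{k\ge1}\sqrt{3gk}\,(3/4)^{gk}\le1/100$ for all $s$. Then (3.3) and (3.4) give
$$\tfrac14N_s\le5B+K(s+1)^2\big(\mathbb E\,\mathcal R(a)+G\big)+\tfrac1{100}N_s+\tfrac1{100}(3/2)^sM.$$
Apply (2.4) with $\eta=1/(400K(s+1)^2)$, and recall that $\mathbb E|a|^2\le4N_s$. This yields (3.1). □

## 4. Resampling and the large values

PROPOSITION 4.1. *We have $\mathbb E_Q(Z-\widetilde Z)\le K(H+\Lambda+\Theta)$.*

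Since $\widetilde Z\le Z$, this statement for $Q$ and for $P$, together with Proposition 2.1, gives (1.6). It therefore completes the proof of Theorem 1.1.

Put $\ell_i(f)=\log\int\cosh f\,d\mu_i$, so that $\sum_i\ell_i(f)\le\Lambda$, and
$$z_{f,i}(x)=\big(|f(x)|-1-\ell_i(f)\big)_+.$$
As $e^{t-1}\le2(\cosh t-1)$ for $t\ge1$,
$$\sum_i\int e^{z_{f,i}}1_{\{z_{f,i}>0\}}\,d\mu_i\le2\sum_i\big(1-e^{-\ell_i(f)}\big)\le2\Lambda.\tag{4.1}$$

Consider a table of independent variables $X_i^t$, $i\le n$, $t=0,1,\dots$, where $X_i^t$ has law $\mu_i$ and $X_i^0=X_i$. For $k\in\{0,1,\dots\}^n$, write $X^k=(X_i^{k_i})_i$, and set
$$\widehat Z=\min_k\big(Z(X^k)+6\|k\|_1\big).$$
For fixed $f$ we have $f(X_i^t)=o(t)$ almost surely, so the set of minimizers is finite and non-empty. From now on $k$ is the lexicographically first minimizer, and $J=\{i:k_i\ge1\}$.

Let $\theta_i$ delete the first entry of row $i$ and shift that row. The shifted table has the same law as the original one and is independent of $X_i$. By minimality,
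$$k\circ\theta_i=k-e_i\qquad\text{when } i\in J.\tag{4.2}$$

For a set $I$ of indices, let $m(I)=\max_f\sum_{i\in I}z_{f,i}(X_i)$. Let $f_I$ be a maximizer depending only on $I$ and $(X_i)_{i\in I}$. Denote by $\mathbb E_I$ the average over all subsets $I$ of $J$, and put
$$\overline m=\mathbb E_I\,m(I),\qquad \Psi=\tfrac14\big(\overline m-2\|k\|_1\big).$$

LEMMA 4.2. *We have $\log\mathbb E\,e^\Psi\le2\Lambda+\Theta$.*

*Proof.* The class is the convex hull of finitely many functions and $\Lambda<\infty$, so $e^{4\Psi}$ is integrable. For $i\in J$, set
$$\alpha_i=\mathbb E_I\,z_{f_{I\cup\{i\}},i}(X_i),\qquad \beta_i=\mathbb E_I\,z_{f_{I\setminus\{i\}},i}(X_i).$$
By the definition of the maximizers,
$$\beta_i\le\mathbb E_I\big(m(I\cup\{i\})-m(I\setminus\{i\})\big)\le\alpha_i,\qquad \sum_{i\in J}\alpha_i=2\overline m.\tag{4.3}$$
Put $\varepsilon_i=1$ on $I$ and $\varepsilon_i=-1$ on $J\setminus I$. Since $z_{f,i}$ differs from $(|f|-1)_+$ by at most $\ell_i(f)$, contraction gives
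$$\sum_{i\in J}(\alpha_i-\beta_i)=2\,\mathbb E_I\sum_{i\in J}\varepsilon_iz_{f_I,i}(X_i)\le2\big(R_X(1_J)+\Lambda\big)\le2\big(|J|+\Phi(X)+\Lambda\big).$$
Let $J^*=\{i\in J:\alpha_i\le2\beta_i\}$. On $J\setminus J^*$ we have $\alpha_i/2\le\alpha_i-\beta_i$. Hence
$$4\Psi\le\sum_{i\in J^*}\beta_i+2\Phi(X)+2\Lambda.\tag{4.4}$$

For every $i\le n$, consider the function $\gamma_i=\mathbb E_I\,z_{f_I,i}$ on $\mathcal X$, which depends on the table. Let $\gamma_i'=(\gamma_i\circ\theta_i)(X_i)$ be this function for the shifted table, evaluated at the deleted entry.

Let $i\in J$. By (4.2), the set $J\circ\theta_i$ is $J$ or $J\setminus\{i\}$. At least half of its subsets avoid $i$, and for those $f_I$ is unchanged by the shift. Therefore $\gamma_i'\ge\beta_i/2$. Also, by monotonicity of $m$ and (4.3),
$$\overline m\circ\theta_i\ge\mathbb E_I\,m(I\setminus\{i\})\ge\overline m-\alpha_i/2.$$
For $i\in J^*$, it follows that $\Psi\le\Psi\circ\theta_i+\gamma_i'/2$.

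The function $\varphi(t)=te^{t/2}$ is convex on $[0,\infty)$ and at most $e^t1_{\{t>0\}}$. By the properties of the shift, Jensen's inequality and (4.1),
$$\mathbb E\Big(e^\Psi\sum_{i\in J^*}\beta_i\Big)\le2\sum_i\mathbb E\big(e^{\Psi\circ\theta_i}\varphi(\gamma_i')\big)=2\,\mathbb E\Big(e^\Psi\sum_i\int\varphi(\gamma_i)\,d\mu_i\Big)\le4\Lambda\,\mathbb Ee^\Psi.$$
Let $\mathbb E^*$ refer to the law with density $e^\Psi/\mathbb Ee^\Psi$. Its relative entropy is $\mathbb E^*\Psi-\log\mathbb Ee^\Psi$. By (4.4), $\Phi\ge0$ and (1.5),
$$\mathbb E^*\Psi\le2\Lambda+\mathbb E^*\Phi(X)\le2\Lambda+\mathbb E^*\Psi-\log\mathbb Ee^\Psi+\Theta.\qquad\square$$

*Proof of Proposition 4.1.* Now give the first column $X$ the law $Q$, leaving the rest of the table independent of it and unchanged. The relative entropy of the new table is $H$.

Let $f^*$ attain the maximum in $Z(X)$, and put
$$\Xi=\sum_i\sum_{t\ge1}\big(z_{f^*,i}(X_i^t)+1-t\big)_+.$$
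Since $(z+1-t)_+\le e^{z-t}1_{\{z>0\}}$ for $z\ge0$ and $t\ge1$, (4.1) gives $\mathbb E\,\Xi\le2\Lambda$. Using $m(J)\le2\overline m$, we have
$$Z(X)-Z(X^k)\le\sum_{i\in J}\big(|f^*(X_i)|+|f^*(X_i^{k_i})|\big)\le2\overline m+2\|k\|_1+2\Lambda+\Xi.$$
Thus $Z-\widehat Z\le8\Psi+2\Lambda+\Xi$. By (1.5) and Lemma 4.2,
$$\mathbb E(Z-\widehat Z)\le8H+20\Lambda+8\Theta.\tag{4.5}$$

It remains to compare $\widehat Z$ with $\widetilde Z$. We have $\min(t,10)=\min_{0\le u\le1}((1-u)t+10u)$. Since the class is convex, the minimax theorem provides $u=u(X)\in[0,1]^n$ with
$$\widetilde Z=\max_f\Big(c_f+\sum_i(1-u_i)f(X_i)\Big)+10\sum_iu_i.$$
Given $X$, let the $\delta_i$ be independent Bernoulli variables with means $u_i$, independent of the rest of the table. Taking $\delta$ as a competitor in $\widehat Z$ gives
$$\widehat Z\le\widetilde Z-10\sum_iu_i+6\sum_i\delta_i+\max_f\sum_i(u_i-\delta_i)f(X_i)+\max_f\sum_i\delta_if(X_i^1).$$
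Condition on $X$, and write $X'=(X_i^1)_i$. Both maxima are over centered sums. By symmetrization, their means are at most $2\mathbb ER_X(\delta)$ and $2\mathbb ER_{X'}(\delta)$.

Now $R_x(\delta)\le\sum_i\delta_i+\Phi(x)$ and $\mathbb E\Phi(X')\le\Theta$. The multiples of $\sum_iu_i$ cancel, leaving
$$\mathbb E(\widehat Z\mid X)\le\widetilde Z+2\Phi(X)+2\Theta.$$
Since $\mathbb E_Q\Phi\le H+\Theta$, the proposition follows from (4.5). □

## 5. Bounded classes and sums of random vectors

*Proof of Corollary 1.2.* Let $C=1$, $v=\sigma^2+\tau^2$, and let $\mathcal F$ be finite. Then $\Lambda(\lambda)\le\sigma^2(\cosh\lambda-1)$. Moreover,
$$\Phi_\lambda(x)=\max_{(f_\varepsilon)}\sum_i\max_{0\le a\le1}\Big(\lambda a\,\mathbb E_\varepsilon\big(\varepsilon_if_\varepsilon(x_i)\big)-a^2\Big),$$
where the outer maximum is over all maps $\varepsilon\mapsto f_\varepsilon$ from $\{-1,1\}^n$ to $\mathcal F$. Each summand lies in $[0,\lambda]$.

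By Boucheron et al. (2000), a maximum $Y$ of sums $\sum_i\phi_i(X_i)$ with $0\le\phi_i\le1$ satisfies $\log\mathbb Ee^{\lambda Y}\le(e^\lambda-1)\mathbb EY$. Taking $Y=\Phi_\lambda/\lambda$ gives $\Theta(\lambda)\le\lambda(e^\lambda-1)\tau^2/4$. By Theorem 1.1,
$$\log\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le v\,K|\lambda|\big(e^{K|\lambda|}-1\big).\tag{5.1}$$
Chebyshev's inequality with $K|\lambda|=\log(1+t/(2Kv))$ gives (1.1).

Now let the $X_i$ have common law $\mu$. We may assume $\tau<\sigma$, since otherwise (1.2) follows from (5.1). Fix $1\le m\le n$ and condition on $X_1,\dots,X_{n-m}$. Let $f^*$ be the first maximizer in $Z$, which is symmetric in the remaining variables. Set
$$\overline f(x)=\mathbb Ef^*(x),\qquad a(x)=\mathbb E\big(f^*(X_n)\mid X_n=x\big)-\overline f(x),$$
$$d(x)=\mathbb E(Z\mid X_n=x)-\mathbb EZ.$$
Replacing $X_n$ by an independent copy and using either maximizer in both suprema, we get $\overline f-\int a\,d\mu\le d\le\overline f+a$ and $|d|\le2$. By exchangeability, symmetrization and the Cauchy–Schwarz inequality,
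$$m\|a\|_{L^2(\mu)}^2=\mathbb E\sum_{i>n-m}\Big(a(X_i)f^*(X_i)-\int af^*\,d\mu\Big)\le2\tau\sqrt m\,\|a\|_{L^2(\mu)}.$$
Hence $\|d\|_{L^2(\mu)}\le\sigma/\sqrt n+4\tau/\sqrt m$.

By symmetry, $d(X_{n-m+1})$ is the next increment of the martingale $Z_j=\mathbb E(Z\mid X_1,\dots,X_j)$. Let $m_0=\lfloor n\tau^2/\sigma^2\rfloor$. The conditional variances up to time $n-m_0$ add up to at most
$$\sigma^2+16\sigma\tau+16\tau^2\sum_{m_0<m\le n}\frac1m\le(\sigma+24\tau)^2=:V,$$
since for $\tau>0$ the harmonic sum is at most $1+2\log(\sigma/\tau)\le2\sigma/\tau$.

Bernstein's bound, applied to each increment, shows that the logarithmic Laplace transform of $Z_{n-m_0}-\mathbb EZ$ is at most $V\lambda^2/(2(1-|\lambda|))$ for $|\lambda|<1$. To $Z-Z_{n-m_0}$ we apply (5.1) conditionally, with a variance factor at most $2\tau^2$. Using (1.5) for both parts and optimizing in $\lambda$, we get, for every $Q$ with $H=H(Q|P)$,
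$$|\mathbb E_QZ-\mathbb EZ|\le\sigma\sqrt{2H}+K\big(\tau\sqrt H+H\big).$$
Take for $Q$ the law $P$ conditioned on either of the two tail events in (1.2). This shows that neither has probability larger than $e^{-t}$. □

*Proof of Corollary 1.3.* The function $F$ is a countable supremum of affine functions with slopes in the dual unit ball, so the preceding results apply.

Let $r=\mathbb E_\varepsilon\|\sum_i\varepsilon_iX_i\|$. Split a vector $a$ with $|a|\le1$ according to whether $|a_i|\le\theta$ or not. This gives
$$T(X)\le\theta r+CT_p\,\theta^{1-2/p}.$$
The choice $\theta=(CT_p/r)^{p/2}$ yields $T(X)^2\le4(CT_p)^pr^{2-p}$. Since $\mathbb Er\le2\mathbb E\|S_n\|$,
$$\tau^2\le8(CT_p)^p\big(\mathbb E\|S_n\|\big)^{2-p},$$
which proves (1.3). The same computation with $p=1$ in $\ell_\infty(\mathcal F)$ gives the bound $\tau^2\le8C\,\mathbb E\overline Z$ announced in Section 1.

For (1.4), let $\phi_q(x)=\frac12(|1+x|^q+|1-x|^q)$. By Latała (1997, Theorem 2), independent symmetric variables $\eta_i$ satisfy $\sum_i\log\mathbb E\phi_q(\eta_i/t)\le q$ whenever $q\ge2$ and $t\ge9\|\sum_i\eta_i\|_q$. On $[-1,1]$ we have $\phi_q''\ge q^2\phi_q/8$, and hence $\phi_q(x)\ge\cosh(qx/3)$.

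Take $t=18\sup_\xi\|\langle\xi,S_n\rangle\|_q+CT_2\sqrt q$ and $\eta_i=\varepsilon_i\langle\xi,X_i\rangle$. Then $\Lambda(q/(3t))\le q$. Since $T\le CT_2$, also $\Theta(q/(3t))\le q$. Theorem 1.1 gives
$$\mathbb E\exp\big(q|Z-\mathbb EZ|/(Kt)\big)\le2e^{2q},$$
and (1.4) follows from $x^q\le e^{qx}$ for $x\ge0$. □

We end with the sharpness of these bounds. For a single function with symmetric values, the left side of Theorem 1.1 equals $\Lambda(|\lambda|)$, so the first term is needed.

The exponent in (1.3) is optimal in $\ell_p$, $1\le p<2$. Let the $\delta_i$ be Bernoulli variables of mean $1/2$, and let $X_i=\delta_iN^{-1/p}\sum_{j\le N}\varepsilon_{ij}e_{ij}$. Then $\sigma^2\le nN^{1-2/p}$, which tends to $0$ as $N\to\infty$. But $\|S_n\|=(\sum_i\delta_i)^{1/p}$ has variance of order $n^{2/p-1}$, that is, of order $(\mathbb E\|S_n\|)^{2-p}$.

We do not claim that $\tau$ is optimal for each individual law. The type 2 constant is, however, the right parameter in the following sense.

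PROPOSITION 5.1. *Let $A$ be the least constant such that $\operatorname{Var}\|S_n\|\le A^2(\sigma^2+1)$ for all sums of independent symmetric vectors in the unit ball of $L^2([0,1];E)$. Then $T_2/K\le A\le KT_2$, where $T_2$ is the type 2 constant of $E$.*

*Proof.* The space $L^2([0,1];E)$ has the same type 2 constant as $E$, so the upper bound is (1.4) with $q=2$.

Conversely, let $x_1,\dots,x_n$ be unit vectors of $E$, and let $r_{ij}$, $i,j\le n$, be distinct Rademacher functions on $[0,1]$. Put $X_i=\delta_i\varepsilon_ir_{iJ_i}x_i$, where $J_i$ is uniform on $\{1,\dots,n\}$, $\delta_i$ is Bernoulli with mean $\theta$, and all these variables are independent. For each $i$, the vectors $r_{ij}x_i$ are isometrically an orthonormal system. Hence $\sigma\le1$.

The norm $\|S_n\|$ depends only on $\delta$, and
$$\frac d{d\theta}\mathbb E\|S_n\|=\frac{\operatorname{Cov}\big(\|S_n\|,\sum_i\delta_i\big)}{\theta(1-\theta)}\le A\sqrt{\frac{2n}{\theta(1-\theta)}}.$$
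Integrating over $(0,1)$ gives $(\mathbb E\|\sum_i\varepsilon_ix_i\|^2)^{1/2}\le\pi A\sqrt{2n}$.

Given finitely many non-zero vectors $v_j$, apply this with $v_j/\|v_j\|$ repeated $\lfloor N\|v_j\|^2\rfloor$ times, and let $N\to\infty$. By the central limit theorem, for independent standard Gaussian variables $g_j$,
$$\mathbb E\Big\|\sum_jg_jv_j\Big\|^2\le2\pi^2A^2\sum_j\|v_j\|^2.$$
Gaussian averages dominate Rademacher averages up to a numerical factor, so $T_2\le KA$. □

## References

ADAMCZAK, R. (2008), A tail inequality for suprema of unbounded empirical processes with applications to Markov chains, *Electron. J. Probab.* **13** 1000–1034.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2000), A sharp concentration inequality with applications, *Random Structures Algorithms* **16** 277–292.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2003), Concentration inequalities using the entropy method, *Ann. Probab.* **31** 1583–1614.

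BOUSQUET, O. (2002), A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math. Acad. Sci. Paris* **334** 495–500.

EINMAHL, U. and LI, D. (2008), Characterization of LIL behavior in Banach space, *Trans. Amer. Math. Soc.* **360** 6677–6693.

GUÉDON, O. and RUDELSON, M. (2007), $L_p$-moments of random vectors via majorizing measures, *Adv. Math.* **208** 798–823.

HAUSSLER, D., LITTLESTONE, N. and WARMUTH, M. (1994), Predicting $\{0,1\}$-functions on randomly drawn points, *Inform. and Comput.* **115** 248–292.

HOUDRÉ, C., MARCHAL, P. and REYNAUD-BOURET, P. (2008), Concentration for norms of infinitely divisible vectors with independent components, *Bernoulli* **14** 926–948.

KLEIN, T. and RIO, E. (2005), Concentration around the mean for maxima of empirical processes, *Ann. Probab.* **33** 1060–1077.

LATAŁA, R. (1997), Estimation of moments of sums of independent real random variables, *Ann. Probab.* **25** 1502–1513.

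LATAŁA, R. and STRZELECKA, M. (2018), Comparison of weak and strong moments for vectors with independent coordinates, *Mathematika* **64** 211–229.

LEDOUX, M. (1996), On Talagrand's deviation inequalities for product measures, *ESAIM Probab. Statist.* **1** 63–87.

LEDOUX, M. and TALAGRAND, M. (1991), *Probability in Banach Spaces*, Springer.

LEE, J. C. H. and VALIANT, P. (2022), Optimal sub-Gaussian mean estimation in very high dimensions, *Proc. ITCS 2022*.

MARCHINA, A. (2021), Concentration inequalities for suprema of unbounded empirical processes, *Ann. H. Lebesgue* **4** 831–861.

MARTON, K. (1996), A measure concentration inequality for contracting Markov chains, *Geom. Funct. Anal.* **6** 556–571.

MASSART, P. (2000), About the constants in Talagrand's concentration inequalities for empirical processes, *Ann. Probab.* **28** 863–884.

MOSER, R. and TARDOS, G. (2010), A constructive proof of the general Lovász local lemma, *J. ACM* **57**, article 11.

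MOSSEL, E., NILES-WEED, J., SUN, N. and ZADIK, I. (2022), A second moment proof of the spread lemma, arXiv:2209.11347.

PANCHENKO, D. (2003), Symmetrization approach to concentration inequalities for empirical processes, *Ann. Probab.* **31** 2068–2081.

PARK, J. and PHAM, H. T. (2024), A proof of the Kahn–Kalai conjecture, *J. Amer. Math. Soc.* **37** 235–243.

PISIER, G. (1981), Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

RUDELSON, M. (1999), Random vectors in the isotropic position, *J. Funct. Anal.* **164** 60–72.

SAMSON, P.-M. (2000), Concentration of measure inequalities for Markov chains and Φ-mixing processes, *Ann. Probab.* **28** 416–461.

STRZELECKA, M., STRZELECKI, M. and TKOCZ, T. (2017), On the convex infimum convolution inequality with optimal cost function, *ALEA* **14** 903–915.

TALAGRAND, M. (1996), New concentration inequalities in product spaces, *Invent. Math.* **126** 503–563.
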